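# Sorting local keys does not help: tight bounds for multi-search and 3D convex hulls on the multicore model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache-efficient algorithms for 3D convex hulls attain the sorting bound by reusing parts of a sorting algorithm. We show that this cannot be turned into a reduction to sorting on local keys. Let an algorithm sort for free, as often and as adaptively as it likes, keys that are semi-algebraic functions of at most $M$ input objects loaded together. To construct the hull of $n$ points it still needs $\Omega(n\log_M n)$ loads or $\Omega(n\log n)$ further yes/no tests.

This gives $\Omega(\frac nB\log_M n)$ cache misses when stored reals depend on $O(1)$ points. It also gives $\Omega(n\log n)$ time on a real RAM that sorts in linear time keys computed from $O(1)$ points. Both bounds allow randomization and are attained with no sorter at all.

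For multi-search under a polynomial predicate satisfying an irreducibility condition, we prove a dichotomy in the same model. Sorting gives linear cost if the splitters form a one-parameter family, and no asymptotic help otherwise. The method applies to every oracle made of finitely many semi-algebraic relations, and yields an infinite strict hierarchy of $\Theta(n\log n)$ problems.

## 1 Introduction

In the private-cache multicore model, each of $p$ cores has a cache of $M$ words and exchanges blocks of $B$ words with a shared memory. Sharma and Sen [14] give algorithms in this model for sorting and for convex hulls, both with $O(\frac nB\log_M n)$ expected cache misses under a tall-cache assumption. Their hull algorithm is assembled from the subroutines of their sort. Is the hull problem then just sorting plus linear work, so that any better sorter gives a better hull algorithm?

To make the question precise, let the input be $n$ *objects*, each a vector of $O(1)$ reals. A *key* is a semi-algebraic map into some $\mathbb R^d$, applied to a possibly empty list of input objects. An *oracle* is a finite set of semi-algebraic relations on tuples of keys. It has *width* at most $h$ if deleting any one key from any of its relations leaves at most $h$ reals. The *sorter* is the relation $u<v$, which has width 1.

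An *$M$-local algorithm*, for $M\ge2$, adaptively performs steps of four kinds.

1. **Load** (cost 1). Add an object to a *workspace*, which is a set of at most $M$ objects. There may be any number of workspaces, each initially empty. A key whose arguments lie in one workspace is *available* from then on.
2. **Batch** (cost $n$). Name up to $nM$ sets of at most $M$ objects each. A key whose arguments lie in one of these sets becomes available.
3. **Ask** (free). Evaluate a relation of the oracle on any available keys.
4. **Test.** Obtain the answer to an arbitrary yes/no question about the whole input.

We write $K$ for the total cost of loads and batches, and $T$ for the number of tests. Discrete computation is free.

For each $n$, the algorithm draws its key maps from a finite set $\mathcal F$. There is no bound on the size of $\mathcal F$ or on the degrees of its members. A randomized algorithm is a distribution over deterministic ones with a common $\mathcal F$, and may err with probability $1/3$. Lower bounds refer to the expectation on a worst-case input. Logarithms are binary unless a base is shown.

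Counting outcomes gives no superlinear bound here, because $n$ loads and one sort already yield about $n\log n$ bits.

### 1.1 Previous Related Work

The hull algorithm of [14] follows Reif and Sen [12]. Optimal external-memory hull algorithms appear in [6]. The known I/O lower bounds [1, 3] apply to sorting itself, so they say nothing once sorting is free.

Planar hulls take linear time after one sort. Given both the $x$-order and the $y$-order, a planar Voronoi diagram is determined by an algebraic decision tree of linear depth (Djidjev and Lingas [7]; see also [9]). Van der Hoog, Rotenberg, Spalding-Jamieson and Wulf [9] obtain expected time $O(n\sqrt{\log n})$ from these two orders. Seidel [13] showed that 3D hulls need $\Omega(n\log n)$ time after presorting in a constant number of directions. His keys are fixed in advance.

Chan and Pătraşcu [5] single out the *slab problem*, which is to locate points among non-crossing segments that span a vertical slab, as the two-dimensional analogue of sorting. They note that Buchin and Mulzer's word-RAM reduction of Voronoi diagrams to sorting [4] does not cover this problem or 3D hulls. In [14] the slab problem is the second stage of a Dobkin–Lipton search [8]. There it is passed to a partitioning routine designed for linearly ordered keys. That step is our starting point.

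| Problem | Help allowed | Bound | Source |
|---|---|---|---|
| Voronoi diagram | two presorts | $O(n)$ tests | [7] |
| 3D hull | none | $O(\frac nB\log_M n)$ misses, tall cache | [6, 14] |
| 3D hull | $O(1)$ fixed presorts | $\Omega(n\log n)$ time | [13] |
| 3D hull, slab problem | unlimited adaptive sorting of local keys | $T+K\log M=\Omega(n\log n)$ | here |
| Slab problem in $\mathbb R^{h+1}$ | any width-$h$ oracle on local keys | $T+K\log M=\Omega(n\log n)$ | here |

### 1.2 Our Work

We prove the following for $M$-local algorithms.

- **Convex hulls** (Theorem 5.1). With a sorter, constructing a 3D hull needs $T+K\log M=\Omega(n\log n)$. So an algorithm that makes $o(n\log n)$ tests and creates its keys in batches needs $\Omega(\log_M n)$ rounds of sorting. When there are no tests, the bound holds even for deciding convex position.
- **Multi-search** (Theorem 4.1). For a regular polynomial predicate, sorting helps exactly when the splitters have one effective parameter.
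- **A hierarchy** (Corollary 4.2). An oracle for the slab problem in $\mathbb R^d$ gives no asymptotic help in $\mathbb R^{d+1}$.

Section 6 derives the cache-miss and real-RAM bounds. It also shows that a linear-time Voronoi routine on local keys does not help, so the lifting of Voronoi diagrams to 3D hulls has no linear-cost local converse.

Tests are unrestricted, but locality of the keys is a real assumption. We do not settle programs in which linearly many keys each depend on most of the input. We also make no claim about word-RAM algorithms such as [5].

The proof rests on one observation. A sorter lets a group of objects influence a comparison through a single real number, and a single real cannot specify a line. This resembles the fact that an incident point and line have mutual information that cannot be extracted [11]. We repeat the obstruction at $\log n$ nested scales.

## 2 Some basic tools

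A semi-algebraic set has *complexity* at most $\Delta$ if it is a Boolean combination of at most $\Delta$ polynomial inequalities of degree at most $\Delta$. We use the following standard facts [2].

- First-order definitions preserve bounded complexity, whatever the coefficients.
- The boundary of a semi-algebraic subset of $\mathbb R^e$ has dimension less than $e$.
- A set fibred over $\mathbb R^h$ with fibres of dimension at most $k$ has dimension at most $h+k$. Projection does not increase dimension.
- A set of bounded complexity and dimension less than $k$ in $\mathbb R^k$ lies in the zero set of a nonzero polynomial of bounded degree.

We also use Wongkew's theorem [15]. For $r\le1$, the points of a ball of radius $R$ that are within distance $r$ of such a zero set have volume at most $Cr$. Here $C$ depends only on $k$, $R$ and the degree.

Fix integers $e,h\ge1$, a box $X$, and a bounded continuous map $\psi:X\to\mathbb R^{h+1}$. For independent uniform $x_0,\dots,x_h\in X$, put $J=\det[\psi(x_0)\cdots\psi(x_h)]$. We assume that $J\ne0$ almost surely. All maps and families below are Borel.

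**Lemma 2.1.** *For each $x\in X$, let $S_x\subseteq\mathbb R^e\times\mathbb R^h$ have complexity at most $\Delta$, and put $S_{x,c}=\{Y:(Y,c)\in S_x\}$. Choose $A\in[0,1]^{e\times(h+1)}$ and $x\in X$ uniformly and independently. Let $c(A)\in\mathbb R^h$ be any function of $A$. Say that a cut occurs if the ball of radius $r\le1$ about $A\psi(x)$ meets both $S_{x,c(A)}$ and its complement. Then for every $\delta>0$,*
$$\Pr[\text{cut}]^{h+1}\le\Pr[|J|<\delta]+Cr\delta^{-e},$$
*where $C$ depends only on $\Delta,e,h,\psi$. In particular, $\Pr[\text{cut}]\to0$ as $r\to0$, uniformly in $S$ and $c$.*

**Proof.** We use independent copies $x_0,\dots,x_h$ of $x$, as in the Kővári–Sós–Turán argument [10]. By Jensen's inequality,
$$\Pr[\text{cut}]^{h+1}\le \mathbb E_A\big[\Pr[\text{cut}\mid A]^{h+1}\big]=\Pr[\text{a cut occurs at every }x_j].$$

Fix $x_0,\dots,x_h$ with $|J|\ge\delta$, and let
$$\Gamma=\{(Y_0,\dots,Y_h):\text{for some }c,\ Y_j\in\partial S_{x_j,c}\text{ for all }j\}.$$
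This set has bounded complexity. Its dimension is at most $h+(h+1)(e-1)=(h+1)e-1$, which is less than that of the ambient space.

A ball that is cut contains a boundary point. So if every $x_j$ gives a cut, the vector $V=(A\psi(x_0),\dots,A\psi(x_h))$ is within $r\sqrt{h+1}$ of $\Gamma$. The linear map $A\mapsto V$ has determinant $\pm J^e$. Hence $V$ has density at most $\delta^{-e}$, and it lies in a ball of bounded radius. Wongkew's theorem bounds the probability by $Cr\delta^{-e}$. ∎

## 3 Nested instances

### 3.1 Basic structure

Take the complete binary tree of depth $L\ge1$, and regard each node as lying below itself. Of the $n$ objects, $\nu\ge n/2$ are *queries*. The others are *anchors*, each attached to a fixed leaf. Every node $w$ receives a matrix $A_w\in[0,1]^{e\times(h+1)}$, and every query $i$ receives a point $x_i\in X$.

A *nested family of order $h$* prescribes, for every sufficiently small $\varepsilon>0$, the anchors and two query positions $P_\ell(x),P'_\ell(x)$ for each leaf $\ell$ and each $x\in X$. The two positions may coincide. We require:

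- **(N1)** The anchors of $\ell$ and the maps $P_\ell,P'_\ell$ depend only on the matrices on the path to $\ell$.
- **(N2)** For each node $w$ and each $x$ there is an affine map $\Phi_{w,x}$ on $\mathbb R^e$, depending only on the matrices of proper ancestors of $w$, with the following property. For all leaves $\ell$ below $w$, both $P_\ell(x)$ and $P'_\ell(x)$ lie in
$$U_w(x)=\Phi_{w,x}\big(\text{the ball of radius }C_0\varepsilon\text{ about }A_w\psi(x)\big),$$
where $C_0$ is a constant of the family.

For a vector $\sigma$ of $\nu$ leaves, the instance $I(\sigma)$ places each query $i$ at $P_{\sigma_i}(x_i)$. The instance $I(\sigma,i)$ differs only in that query $i$ is at $P'_{\sigma_i}(x_i)$.

**Theorem 3.1.** *Consider a nested family of order $h$ and an $M$-local algorithm with an oracle of width at most $h$. The hypotheses below need only hold when the $x_i$ are distinct interior points of $X$.*

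*(a) If no output is correct for two different instances $I(\sigma)$, then $T+K\log M=\Omega(nL)$.*

*(b) If every $I(\sigma)$ is a yes-instance, every $I(\sigma,i)$ is a no-instance, and the algorithm makes no tests, then $K\log M=\Omega(nL)$.*

*The implied constants are absolute.*

The proof has four steps.

1. Fix the geometry so that the oracle cannot see inside a subtree in which a query is alone.
2. Deduce that the history of a run depends only on certain prefixes of the paths $\sigma_i$.
3. Show that these prefixes grow by $O(\log M)$ bits per unit of cost.
4. Remove the tests by a union bound.

### 3.2 Detailed analysis

**Step 1: fixing the geometry.** A *question* is an oracle relation applied to specified keys from $\mathcal F$. It *isolates query $i$ at node $w$* under $\sigma$ if, in every key that has $i$ as an argument, all other argument objects have their leaves outside the subtree of $w$. Keys that do not involve $i$ are unrestricted.

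**Lemma 3.2.** *For small enough $\varepsilon$, there are matrices $A_w$ and distinct interior points $x_i$ with the following property. Whenever a question isolates $i$ at $w$ under $\sigma$, its answer is constant as query $i$ ranges over $U_w(x_i)$, with all other objects placed as in $I(\sigma)$.*

**Proof.** Choose all $A_w$ and $x_i$ uniformly and independently. Fix a question that isolates $i$ at $w$ under $\sigma$. We may assume that some key involves $i$. Condition on all the random choices except $A_w$ and $x_i$.

By (N1), the other arguments of the keys involving $i$ are now fixed. The maps $\Phi_{w,x}$ are fixed too. The remaining keys consist of at most $h$ reals. Padded with zeros, they form a vector $c(A_w)\in\mathbb R^h$ that does not depend on $x_i$.

Let $S_x$ be the set of $(Y,c)$ for which the relation holds when query $i$ is at $\Phi_{w,x}(Y)$ and the remaining keys have the values $c$. Its complexity is bounded in terms of $\mathcal F$ and the oracle, independently of $\varepsilon$ and of the conditioning. Apply Lemma 2.1 with $r=C_0\varepsilon$. The probability that the answer is not constant tends to 0 with $\varepsilon$.

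There are finitely many choices of question, $i$, $w$ and $\sigma$, so a union bound completes the proof. ∎

Fix such a geometry. It depends on the algorithm only through $\mathcal F$ and the oracle. From now on $\sigma$ is uniformly random. In Steps 2 and 3 the algorithm is deterministic and makes no tests.

**Step 2: what a run can see.** Two distinct objects are *acquainted* once they have shared a workspace or a set of a batch. At any moment, let $u_i$ be the highest node on the path to $\sigma_i$ whose subtree contains the leaf of no object acquainted with $i$. If there is no such node, let $u_i=\sigma_i$.

The *cell* of $\sigma$ is the set of all $\sigma'$ such that $\sigma'_i$ is below $u_i$ for every $i$. Put $D=\sum_i\operatorname{depth}(u_i)$. The cell has $2^{\nu L-D}$ elements.

**Lemma 3.3.** *After any number of steps, every $\sigma'$ in the cell of $\sigma$ has produced the same history and the same nodes $u_i$ as $\sigma$. If $u_i$ is not a leaf, then $I(\sigma,i)$ has also produced this history.*

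**Proof.** We use induction on the steps. By the hypothesis, the next step is the same throughout the current cell.

Suppose it is a load or a batch, and consider an acquainted pair afterwards. If their leaves differ, then the node $u_i$ of each query in the pair lies strictly below the lowest common ancestor of the two leaves. If their leaves agree, then $u_i$ is that leaf. In both cases the lowest common ancestor is the same throughout the new cell. These ancestors determine the depths of the $u_i$, so the $u_i$ are also the same throughout it.

Suppose the step asks a question. Change $\sigma$ into $\sigma'$ one coordinate at a time, which keeps us in the cell. If coordinate $i$ changes, then $u_i$ is not a leaf, so no acquaintance of $i$ lies below $u_i$. The arguments of an available key are pairwise acquainted. Thus the question isolates $i$ at $u_i$. The old and new positions both lie in $U_{u_i}(x_i)$, so by Lemma 3.2 the answer is unchanged.

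The same reasoning covers the move to $P'_{\sigma_i}(x_i)$, since a node $u_i$ that is not a leaf now was not a leaf earlier. ∎

So the cells at each step partition the set of all $\sigma$. Given the cell, the $\sigma_i$ are independent and uniform below the $u_i$.

**Step 3: the growth of $D$.**

**Lemma 3.4.** *If the cost never exceeds $K$, then at the end of the run $\mathbb E[2^{D/4}]\le M^{5K}$. Hence*
$$\Pr[D\ge\nu L/10]\le M^{5K}2^{-\nu L/40}.\tag{1}$$

**Proof.** If an integer random variable $G\ge0$ satisfies $\Pr[G>k]\le r2^{-k}$ for all $k\ge0$, then
$$\mathbb E[2^{G/2}]\le1+\sum_{k\ge0}(2^{(k+1)/2}-2^{k/2})\,r2^{-k}\le1+2r.\tag{2}$$

Condition on the current cell. Let $g(i,o)$ be the distance by which $u_i$ would descend if query $i$ became acquainted with another object $o$. Put $g(o,\cdot)=0$ for anchors $o$. If $g(i,o)>k$, then the next $k$ edges of the path of $i$ lead towards the leaf of $o$. So $\Pr[g(i,o)>k]\le2^{-k}$, even given the leaves of all objects other than $i$.

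*Loading a new object $o$ into a workspace $W$.* The increase in $D$ is $G_1+G_2$, where
$$G_1=\max_{o'\in W}g(o,o'),\qquad G_2=\sum_{i\in W}g(i,o).$$
A term of $G_2$ is positive only if $u_i$ is not a leaf and the leaf of $o$ is below $u_i$. The members of $W$ are acquainted, so their non-leaf nodes $u_i$ have disjoint subtrees. Therefore at most one term is positive. Both $G_1$ and $G_2$ thus satisfy (2) with $r=M$. By Cauchy–Schwarz,
$$\mathbb E[2^{(G_1+G_2)/4}]\le1+2M.$$

*A batch.* Let query $i$ share a set with $r_i$ objects, so that $\sum_ir_i\le nM^3$. Among these objects, let $G_i^-$ be the maximum of $g(i,o)$ over anchors and queries of smaller index. Let $G_i^+$ be the maximum over queries of larger index. An empty maximum is 0.

Reveal $\sigma_1,\sigma_2,\dots$ in order, and apply (2) and the AM–GM inequality:
$$\mathbb E\big[2^{\sum_iG_i^-/2}\big]\le\prod_i(1+2r_i)\le(1+2M^3)^n.$$
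The reverse order gives the same bound for the $G_i^+$. The increase in $D$ is at most $\sum_i(G_i^-+G_i^+)$. By Cauchy–Schwarz, $2^{D/4}$ grows in expectation by a factor of at most $(1+2M^3)^n$.

Questions do not change $D$, and $1+2M^3\le M^5$. So $2^{D/4}M^{-5\cdot(\text{cost so far})}$ is a supermartingale starting at 1. This proves the first claim, and Markov's inequality gives (1). ∎

**Step 4: proof of Theorem 3.1.**

(a) First take a deterministic algorithm with at most $T$ tests and cost at most $K$. For each $\tau\in\{0,1\}^T$, form an algorithm without tests by reading the test answers from $\tau$. It halts if it would exceed either budget or reaches an undefined branch. On every input, one of these $2^T$ algorithms agrees with the original.

Each of them has a constant output on each of its final cells, so it is correct on at most one member of the cell. A cell with $D<\nu L/10$ has more than $2^{9\nu L/10}$ members. By (1), the original algorithm is correct on a fraction of the $\sigma$ that is at most
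$$2^T\big(M^{5K}2^{-\nu L/40}+2^{-9\nu L/10}\big).$$

Now let a randomized algorithm have $\mathbb E[T+K\log M]\le\Lambda$ on every input. Halt it before this quantity exceeds $3\Lambda$. It still succeeds with probability at least $1/3$. Fixing its random choices suitably, we get $1/3\le2^{18\Lambda+1-\nu L/40}$. Hence $\Lambda=\Omega(nL)$.

(b) Suppose that $\mathbb E[K\log M]\le\Lambda\le(\nu L/40-5)/100$ on every input. Choose $\sigma$ and $i$ uniformly, and run the algorithm on $I(\sigma)$ and $I(\sigma,i)$ with the same random choices.

The first run has $K\log M>20\Lambda$ with probability at most $1/20$. Truncated at that budget, it has $D\ge\nu L/10$ with probability at most $1/20$, by (1). If $D<\nu L/10$, then $u_i$ is a leaf for at most a tenth of the queries.

By Lemma 3.3, the two runs therefore give the same output with probability at least $4/5$. In that event one of them errs. Their error probabilities sum to at most $2/3$, a contradiction. ∎

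## 4 Multi-search

Let $F(q,s)$ be a real polynomial in $q\in\mathbb R^a$ and $s\in\mathbb R^b$. An instance of *$F$-multi-search* has $m$ splitters $s_1,\dots,s_m$ and $n-m$ queries, where $2\le m\le n/2$. For each query $q$, the set $\{j:F(q,s_j)>0\}$ is promised to be a prefix of $1,\dots,m$. The task is to report the length of each prefix.

Call $F$ *regular* if:

- it is irreducible, takes both signs, and depends on both $q$ and $s$; and
- $F(\cdot,s)$ is irreducible for all $s$ outside a proper algebraic set.

Irreducibility is over $\mathbb R$.

Let $N(s)$ be the coefficient vector of $F(\cdot,s)$, scaled to unit length when it is nonzero. The *number of effective parameters* $\beta$ is the dimension of the image of $N$. The usual sidedness predicates are regular. They have $\beta=1$ for numbers, $\beta=2$ for lines and for unit circles, $\beta=3$ for circles, and $\beta=d$ for hyperplanes in $\mathbb R^d$.

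**Theorem 4.1.** *Let $F$ be regular, and consider $M$-local algorithms for $F$-multi-search.*

*(a) If $\beta=1$, then $n$ loads and a sorter suffice, with no tests. For any $\beta$, the same holds with a suitable oracle of width $\max(a,\beta)$.*

*(b) If $\beta>h\ge1$, then with any oracle of width at most $h$ we have $T+K\log M=\Omega(n\log m)$.*

*(c) Sign tests of $F$ inside workspaces suffice with $O(n\lceil\log_M m\rceil)$ loads.*

Thus for $\beta\ge2$ and $M\le m$, the sorter does not improve on plain multiway search.

**Proof.** (a) By cell decomposition, the image of $N$ has a semi-algebraic injection into $\mathbb R^\beta$. So there are a key $\kappa(s)\in\mathbb R^\beta$ and a semi-algebraic relation $R$ such that $F(q,s)>0$ exactly when $R(q,\kappa(s))$ holds. Load each object once and use $R$ as the oracle.

If $\beta=1$, then $\{t:R(q,t)\}$ is a union of $O(1)$ points and intervals. Its endpoints and its combinatorial type are semi-algebraic functions of $q$. Comparing these with the keys $\kappa(s_j)$ and with constants determines every answer.

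(c) Store the splitters in a balanced search tree with at most $\lfloor M/2\rfloor$ per node and depth $O(\lceil\log_M m\rceil)$. Process the queries that reach a node in groups of $\lfloor M/2\rfloor$, loading each group together with the splitters of the node. Full groups cost at most two loads per query. The splitters loaded for incomplete groups number at most $m$ in total.

(b) We construct a nested family in three steps.

*1. Choosing a base point.* There is a nonzero polynomial $H(s)$ such that, wherever $H(s)\neq0$, the polynomial $F(\cdot,s)$ is irreducible and of full degree and the differential of $N$ has rank $\beta$. Choose a coordinate $y$ of $q$ and a coordinate $s^0$ of $s$ on which $F$ depends.

Since $F$ is irreducible and changes sign, it divides every polynomial that vanishes on its real zero set [2, Theorem 4.5.1]. It does not divide $H\cdot\partial_yF\cdot\partial_{s^0}F$. So this product is nonzero at some real zero $(q^*,s^*)$ of $F$.

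Write $q=(x,y)$ and $q^*=(x^*,y^*)$. Near $(q^*,s^*)$, the zero set of $F$ is an analytic graph $y=G(x,s)$. After reflecting $y$ if necessary, $F>0$ exactly above this graph. Let $X$ be a small closed box about $x^*$.

*2. Choosing $\psi$.* Put $\psi_j(x)=\partial_{s^j}G(x,s^*)$. This equals $-\partial_{s^j}F/\partial_yF$ on the graph.

Suppose that $\sum_jc_j\psi_j=0$ on $X$. Then $P=\sum_jc_j\,\partial_{s^j}F(\cdot,s^*)$ vanishes on an $(a-1)$-dimensional part of the zero set of the irreducible polynomial $F(\cdot,s^*)$. Coprime polynomials cannot share such a set, so $F(\cdot,s^*)$ divides $P$. By degree, $P$ is a scalar multiple of it. Thus $c$ lies in the kernel of the differential of $N$.

It follows that the $\psi_j$ span a space of dimension at least $\beta\ge h+1$. Also $\psi_0(x^*)\ne0$. Renumber and rescale the coordinates of $s$, and shrink $X$, so that $\psi_0,\dots,\psi_h$ are linearly independent and
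$$\psi_0\ge1,\qquad\sum_{j=1}^h|\psi_j|\le1\quad\text{on }X.$$
For $\psi=(\psi_0,\dots,\psi_h)$, the determinant $J$ is a nonzero analytic function. Hence $J\neq0$ almost surely.

*3. Building the family.* Take $e=1$ and $L=\lfloor\log m\rfloor$, and vary only the coordinates $s^0,\dots,s^h$. Let $b_w=1$ if $w$ is a right child, and $b_w=0$ otherwise. For a node $w$ of depth $k$ with parent $v$, put
$$s_w=s_v+\varepsilon^{k+1}\big(A_w+(3b_w,0,\dots,0)\big).$$
For the root, read $s_v$ as $s^*$.

The anchor of a leaf $\ell$ is the splitter $s_\ell$. List the splitters from left to right, repeating the last one until there are $m$. Set
$$P_\ell(x)=P'_\ell(x)=\big(x,\ G(x,s_\ell)+\varepsilon^{L+2}\big).$$
Property (N1) is immediate.

All the $s_w$ are within $O(\varepsilon)$ of $s^*$. So for every leaf $\ell$ below $w$, Taylor's theorem gives
$$G(x,s_\ell)=G(x,s_v)+\varepsilon^{k+1}\big(3b_w\psi_0(x)+A_w\psi(x)+O(\varepsilon)\big),\tag{3}$$
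with a uniform constant. The height of $P_\ell(x)$ satisfies the same estimate. This is (N2), with
$$\Phi_{w,x}(Y)=\big(x,\ G(x,s_v)+\varepsilon^{k+1}(3b_w\psi_0(x)+Y)\big).$$

For siblings $w,w'$ we have $|A_w\psi-A_{w'}\psi|\le\psi_0+1\le2\psi_0$. By (3), for small $\varepsilon$, all graphs and positions under a right child lie above all those under its left sibling. Hence $P_\ell(x)$ is above exactly the splitters of $\ell$ and of the leaves to its left.

So the promise holds, and the answers determine $\sigma$. Theorem 3.1(a) completes the proof. ∎

The *slab problem in $\mathbb R^d$* is multi-search with $F=q_d-s^0-\sum_{j=1}^{d-1}s^jq_j$. Here $a=\beta=d$. For $d=2$, the instances above consist of non-crossing segments over the interval $X$. The lower bound with a sorter therefore holds for batched planar point location.

**Corollary 4.2.** *Let $m=\Theta(n)$ and $M=O(1)$. With the point–hyperplane oracle of $\mathbb R^d$, the slab problem in $\mathbb R^d$ has $T+K=O(n)$, while the slab problem in $\mathbb R^{d+1}$ has $T+K=\Theta(n\log n)$. No single oracle gives $T+K=o(n\log n)$ in every fixed dimension.*

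**Proof.** The point–hyperplane oracle has width $d$, and it solves the problem in $\mathbb R^d$ after one load per object. Every oracle has finite width. The lower bounds follow from Theorem 4.1(b), and binary search matches them. ∎

## 5 Convex hull construction

Constructing a hull means reporting at least its edges, as pairs of input indices.

**Theorem 5.1.** *An $M$-local algorithm with a sorter, or with any oracle of width 1, needs $T+K\log M=\Omega(n\log n)$ to construct the convex hull of $n$ points in $\mathbb R^3$. Without tests, it needs $K=\Omega(n\log_M n)$ even to decide whether all the points are extreme.*

We build the family directly. The natural lifting of a slab instance to a convex surface makes each facet depend on many lines, which would not preserve locality.

**Proof.** Take $e=2$, $h=1$, $X=[0,1]$, $\psi(x)=(1,x)$, $L=\lfloor\log(n/8)\rfloor$ and $\varepsilon\le1/64$.

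*1. Nested coordinate systems.* Let $t_w=-1$ if $w$ is a left child, and $t_w=1$ otherwise. Put
$$(\lambda_w(x),\mu_w(x))=(t_w/2,\,0)+A_w\psi(x)/32.$$
On $X$, both $\lambda_w-t_w/2$ and $\mu_w$ take values in $[0,1/16]$.

Each node $w$ has affine coordinates $(x,y_w,z_w)$ on $\mathbb R^3$. They are related to those of its parent $v$ by
$$y_v=\lambda_w(x)+\varepsilon y_w,\qquad z_v=\mu_w(x)+t_w\varepsilon y_w+\varepsilon^2z_w.\tag{4}$$
For the root, $(x,y_v,z_v)$ are the standard coordinates.

Let $R_w=\{0\le x\le1,\ |y_w|\le2,\ |z_w|\le2\}$. By (4), $R_w\subseteq R_v$. Moreover, on $R_w$ the pair $(y_v,z_v)$ is within $6\varepsilon$ of $(\lambda_w(x),\mu_w(x))$.

*2. The points.* In the coordinates of a leaf $\ell$, its four anchors are the *ends* $(0,0,0)$ and $(1,0,1)$ and the *wings* $(\frac12,\pm1,\frac54)$. The query positions are
$$P_\ell(x)=(x,0,x^2),\qquad P'_\ell(x)=(x,0,2x-x^2).$$
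There are at most $n/2$ anchors in total.

Property (N1) is immediate. All the points of $\ell$ lie in $R_\ell$. So (N2) holds with $C_0=192$, where $\Phi_{w,x}(Y)$ is the point with abscissa $x$ and $(y_v,z_v)=(t_w/2,0)+Y/32$.

*3. The other leaves are far above.* Call a point with $0\le x\le1$ *high for $w$* if $z_w\ge4|y_w|+4$. We claim that every point belonging to a leaf other than $\ell$ is high for $\ell$. Inverting (4) gives
$$\varepsilon y_w=y_v-\lambda_w,\qquad\varepsilon^2z_w=z_v-\mu_w-t_w(y_v-\lambda_w).$$

First let the point lie in $R_{w'}$, where $w'$ is the sibling of $w$. Then $y_v-\lambda_w$ is within $\frac1{16}+2\varepsilon$ of $-t_w$, and $|z_v-\mu_w|\le\frac1{16}+4\varepsilon$. Hence $\varepsilon^2z_w\ge\frac34$ and $\varepsilon|y_w|\le2$. So $z_w\ge48/\varepsilon\ge4|y_w|+4$, and the point is high for $w$.

Next let the point be high for $v$. Then $\varepsilon^2z_w\ge3(|y_v|+1)$ and $\varepsilon|y_w|\le|y_v|+1$. So $z_w\ge\frac3\varepsilon\max(|y_w|,1)$, and the point is again high for $w$.

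Apply the first case where the paths to the two leaves separate, and the second case from there down to $\ell$. This proves the claim.

*4. The facets.* Work in the coordinates of $\ell$. In $I(\sigma)$, the ends and the queries of $\ell$ lie on the parabola $y=0$, $z=x^2$. Let $x'<x''$ be the abscissae of two consecutive ones. Put
$$\theta=1+(\tfrac12-x')(\tfrac12-x'')\in[\tfrac34,\tfrac54],\qquad H_\pm=z-(x'+x'')x+x'x''\mp\theta y.$$
The affine function $H_\pm$ has these values:

- On the parabola it equals $(x-x')(x-x'')$. It is therefore zero at the two chosen points and positive at the other input points there.
- It is zero at one wing and equals $2\theta$ at the other.
- At a high point it is at least $4|y|+4-1-\frac54|y|>0$.

So any two consecutive parabola points span a triangular facet with either wing. In particular, every point of $I(\sigma)$ is extreme.

Four of these facets close up around each query. Its only neighbours on the hull are therefore its two neighbours on the parabola and the two wings of its own leaf. Hence the hull determines $\sigma$, and Theorem 3.1(a) gives the first claim.

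*5. The decision problem.* The plane $y=0$ meets the tetrahedron spanned by the anchors of $\ell$ in a triangle, whose $(x,z)$-vertices are $(0,0)$, $(1,1)$ and $(\frac12,\frac54)$. For $0<x<1$,
$$x<2x-x^2<\min\big(\tfrac52x,\ \tfrac32-\tfrac x2\big).$$
Thus $P'_\ell(x)$ lies inside this triangle, and $I(\sigma,i)$ has a point that is not extreme. Theorem 3.1(b) gives the second claim. ∎

**Remark.** For these instances $\Pr[|J|<\delta]\le2\delta$, so Lemma 2.1 bounds each failure probability by $O(\varepsilon^{1/6})$. If $\mathcal F$ does not depend on $n$, then Lemma 3.2 involves only $n^{O(1)}$ distinct events, because only the leaves of a question's arguments matter. In that case $\varepsilon=n^{-O(1)}$ suffices.

## 6 Adaptation to the multicore model and the real RAM

Consider a multicore algorithm with initially empty caches. It may know $M$, $B$ and $p$. We assume the following.

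- Each stored real is a semi-algebraic function of at most $\rho=O(1)$ input objects. The history of the run determines the function and the objects.
- Branches and sort keys are semi-algebraic functions of the contents of one cache.
- Finitely many such functions are used for each $n$.

A free sorter may compare keys issued by any cores at any times, and may rearrange the shared memory accordingly.

**Corollary 6.1.** *Such an algorithm incurs $\Omega(\frac nB\log_M n)$ expected cache misses to construct a 3D hull or to decide convex position. It incurs $\Omega(\frac nB\log_M m)$ for $F$-multi-search when $F$ is regular and $\beta\ge2$.*

**Proof.** Serialize the execution, and divide the run of each core into segments of $\lceil M/B\rceil$ misses. Give each segment a workspace. At the start of the segment, load the objects on which the cached words depend. At each miss, load those on which the new block depends.

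A workspace then has at most $3\rho M$ objects. Every sort key is available, and every branch is a question to the sorter. The initial loads of a segment can be charged to the preceding segment of the same core. So $Q$ misses give at most $2\rho BQ$ loads. Apply Theorems 5.1 and 4.1 with $3\rho M$ in place of $M$. ∎

For tall caches, this matches the hull bounds of [6, 14], which use no oracle.

**Corollary 6.2.** *Let a real-RAM program for 3D hulls use $+,-,\times,\div$, comparisons and random bits. Let it call routines for sorting, planar hulls and planar Voronoi diagrams any number of times, paying $k$ for the combinatorial output of a call on $k$ items. If every number passed to these routines is computed from $O(1)$ input points, then its expected time is $\Omega(n\log n)$. For a small constant $c>0$, this remains true if up to $cn$ of the sort keys are exempt from that restriction.*

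**Proof.** Assume that the expected time is at most $n\log n$, and halt the program after $n^2$ steps. This introduces error $o(1)$ and makes $\mathcal F$ finite.

Each ordinary comparison is a test, however its operands were computed. Each restricted number passed to a routine costs $O(1)$ loads, with $M=O(1)$. A planar hull on $k$ points takes one sort and $O(k)$ tests. A Voronoi diagram takes two sorts and $O(k)$ tests, by the linear-depth decision tree of [7].

An exempt key is inserted into the sorted order by binary search, with $O(\log n)$ tests. A run of time $t$ therefore has $T+K\log M=O(t+cn\log n)$. Theorem 5.1 gives the claim once $c$ is small enough. ∎

## 7 Future Work

The main open question is whether Corollary 6.2 holds when all keys may be outputs of one shared arithmetic circuit on the whole input. A proof would have to charge for that arithmetic, since $n$ unrestricted keys could simply encode the answer.

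Theorem 4.1 leaves open the oracles of width $h$ with $2\le\beta\le h<a$. We also do not know whether 3D hulls have linear cost with an oracle of width 2.
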